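\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\avar}{a_{\mathrm{var}}}
\newcommand{\arep}{a_{\mathrm{rep}}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Sharp Large-Signal Stability Limits for Constant Off-Time Boost
Converters at Large Capacitance and at High Switching Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Current-sensor interference can destabilize a constant off-time boost
converter. The known large-signal guarantee is a small-gain condition, and at
large capacitance the gain that it admits is set by $L/R$. We determine how far
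this guarantee can be improved. Our model is the exact switched circuit with
ideal synchronous switches, a resistive load, a constant current command, and
enforced on-time limits. As $C\to\infty$, the largest admissible gain of the
current block is $RC/T_s+O(1)$, where $T_s$ is the switching period. In the
limit of high switching frequency, we find the exact boundary of the stable
interference sectors, both for cycle-varying and for repeating interference.
The fixed-ramp margin $1/2$ survives in this limit exactly when the upper sector
bound is asymptotically at most $RC/T_s$. Above that threshold, suitable
interference sustains slow periodic orbits. With no upper sector bound, the
limiting margin tends to zero as $L/R$ grows relative to $RC$.
\end{abstract}

\section{Introduction}
Constant off-time current-mode boost converters supply fast-changing loads such
as LiDAR transmitters \cite{fast}. At megahertz frequencies, their current
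sensors pick up interference whose slope is comparable to that of the inductor
ramp \cite{part1}. Suppose that the interference, divided by the rising ramp,
lies in a sector $[-a,b]$. With both ramps held fixed, the current loop is stable
for $a<1/2$ and any finite $b$. The margin $1/2$ is the one found in \cite{part1}.

Cui and Avestruz \cite{source} observed that the output voltage moves the ramps.
They modeled the converter as a current block and a voltage block in feedback,
and they bounded the admissible gain $g$ of the current block. Their boost
criterion \cite[Proposition 1]{source} has two cases. The one that applies at
large capacitance is
\begin{equation}\label{eq:old}
g\le \frac12+\frac LR\,\frac{T_s+T_s^{\min}}{T_s\Toff},
\end{equation}
where $T_s$ and $T_s^{\min}$ are the steady-state and the shortest switching
periods. They concluded that increasing $L/R$ or $RC$ decouples the two blocks.
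We know of no stronger guarantee for this coupled problem. The work on filtered
sensors in \cite{filter} keeps the ramps fixed, and the exact sampled-data
stability analysis in \cite{fang} is local.

A sufficient condition, however, does not show where the circuit fails. We
locate the failure by proving guarantees and constructing interference that
matches them. For the ideal switched circuit of Section II, we obtain the
following.
\begin{itemize}
\item The largest admissible gain lies between two explicit bounds, and it equals
$RC/T_s+O(1)$ as $C\to\infty$. Thus \eqref{eq:old} can be improved by an unbounded
factor. For the design in Section V, \eqref{eq:old} admits $g\le0.99$, and the true
limit is between $148$ and $150$.
\item A single gain does not describe all stable sectors. As $T_s\to0$ with
$bT_s/(RC)\to B$, the largest admissible $a$ has an explicit limit. This limit
is $1/2$ for $B\le1$. For $B>1$ it lies strictly between $0$ and $1/2$, and it is
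larger for repeating interference than for cycle-varying interference.
\item For $B=\infty$, both limiting margins tend to zero as $(L/R)/(RC)\to\infty$.
Hence, under steep interference, long time constants do not decouple the blocks.
\end{itemize}
The guarantees are global and include the cycles in which the on-time saturates.

Several of our tools have precedents. Incremental energy was used as a Lyapunov
function for converters by Sanders and Verghese \cite{sanders}. Building an
invariant set from a worst-case orbit is a standard method for planar switched
systems; see Holcman and Margaliot \cite{holcman}. Seiler and Carrasco
\cite{seiler} construct destabilizing nonlinearities by interpolating along a
periodic signal, as we do.

Section II derives the model. Section III bounds the admissible gain at finite
switching frequency. Section IV finds the high-frequency stability region.
Section V gives numerical values, and Section VI concludes.

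\section{Exact Modeling of Constant Off-Time Boost Converter}
\subsection{Converter, Interference, and Definitions}
The switches are ideal and bidirectional, so conduction is continuous. The
inductor current $i$ and the output voltage $v$ obey
\begin{align*}
\text{on:}\quad & L\,di/dt=\Vin, & C\,dv/dt&=-v/R,\\
\text{off:}\quad & L\,di/dt=\Vin-v, & C\,dv/dt&=i-v/R .
\end{align*}
Each off-interval lasts $\Toff$. The nominal on-time and its limits satisfy
$0<\Ton^{\min}<\Ton<\Ton^{\max}<\infty$. Put $T_s=\Ton+\Toff$, $D=\Ton/T_s$,
$D'=1-D$, $m_1=\Vin/L$, and
\begin{equation}
\tau_1=RC,\qquad \tau_2=\frac LR,\qquad \eta=\frac{T_s}{\tau_1},\qquad
Q=D'\sqrt{\frac{\tau_1}{\tau_2}} .
\end{equation}
The \emph{steady state} is the periodic solution with on-time $\Ton$. Its peak
current is the command $I_c$.

In cycle $n$ the sensor reads $i+w_n(t)$, where $t$ is the time since turn-on.
We use first-event triggering \cite{part1}. The switch turns off at the first
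$t\in[\Ton^{\min},\Ton^{\max}]$ at which the reading is at least $I_c$, or at
$\Ton^{\max}$ if there is no such $t$. Let $0\le a<1$ and $0\le b\le\infty$. The
interference lies in the \emph{sector} $[-a,b]$ if each $w_n$ is continuous,
$w_n(\Ton)=0$, and
\begin{equation}\label{eq:sector}
-a\le \frac{w_n(t)}{m_1(t-\Ton)}\le b\qquad(t\ne\Ton).
\end{equation}
A common offset of the $w_n$ can be absorbed into $I_c$. The interference is
\emph{repeating} if $w_n$ does not depend on $n$.

A sector is \emph{stable} if the steady state, sampled at turn-on, is globally
asymptotically stable for every interference in the sector. Let $\avar(b)$ be the
supremum of the $a$ for which $[-a,b]$ is stable. Define $\arep(b)\ge\avar(b)$ in
the same way, using repeating interference only. An empty supremum is zero.

\subsection{Current Block Modeling}
Let $\tilde i$ and $\tilde v$ be the deviations of $i$ and $v$ at turn-on from their
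steady-state values at turn-on. Let $t_{\mathrm{on}}$ be the actual on-time, and set
\[
x=\frac{\tilde i}{m_1\tau_1},\qquad y=\frac{D'\tilde v}{\Vin},\qquad
s=\frac{t_{\mathrm{on}}-\Ton}{\tau_1}.
\]
A superscript $+$ marks the corresponding deviations at turn-off, so $x^+=x+s$.
Let $\underline s$ and $\overline s$ be the smaller and the larger of
$(\Ton-\Ton^{\min})/\tau_1$ and $(\Ton^{\max}-\Ton)/\tau_1$. Write $\kappa(a)=a/(1-a)$.

\begin{lemma}\label{lem:comp}
In each cycle $x^+=kx$ with $-\kappa(a)\le k\le1$. Moreover, $k\le b/(1+b)$ or
$k\le1-\underline s/|x|$. For repeating interference, $s$ is a nonincreasing
function of $x$.
\end{lemma}
\begin{proof}
The reading minus the command is $m_1\tau_1(x+(1+\delta)s)$, where $\delta$ is the
ratio in \eqref{eq:sector}. If $x=0$, then $s=0$ and we take $k=0$. Otherwise $s$
and $x$ have opposite signs, so $k=1-|s|/|x|$. If the reading equals the command
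at turn-off, then $k=\delta/(1+\delta)$. If it does not, a limit is active. Then
$|s|\ge\underline s$ and $(1+\delta)|s|<|x|$, so
$\delta/(1+\delta)<k\le1-\underline s/|x|$. Finally, raising $x$ cannot delay the
first crossing.
\end{proof}

The unitless current block of \cite{source} is
$e_{n+1}=\delta_n(e_n-e_{n+1}+u_n)$ with $\delta_n\in[-a,b]$. Equivalently,
$e_{n+1}=k_n(e_n+u_n)$ with $k_n=\delta_n/(1+\delta_n)$. If $\bar k<1$ is the largest
possible $|k_n|$, the worst-case $\ell_2$ gain is $\bar k/(1-\bar k)$. Indeed, the
triangle inequality gives this bound, and a constant $k_n$ attains it. The gain
is therefore
\begin{equation}
g(a,b)=\max\Big\{\frac a{1-2a},\,b\Big\}\qquad(a<1/2),
\end{equation}
and the numerically computed bound in \cite{source} cannot be smaller. Let $g^*$
be the supremum of the $\bar g$ for which every sector with $g\le\bar g$ is stable.
No valid criterion of the form \eqref{eq:old} can have a right side above $g^*$.

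\subsection{Voltage Block Modeling}
Let $\mu\Vin/D'$ be the steady-state voltage at turn-on. Put $\rho=e^{-D\eta}$ and
$\ell=t_{\mathrm{on}}/\tau_1=D\eta+s$. Integrating the circuit equations, with time in
units of $D'\tau_1$ during the off-interval, gives
\begin{gather}
y^+=e^{-\ell}y+\mu(e^{-\ell}-\rho),\label{eq:on}\\
\begin{bmatrix}x_{n+1}\\y_{n+1}\end{bmatrix}
=e^{\eta A}\begin{bmatrix}x_n^+\\y_n^+\end{bmatrix},\qquad
A=\begin{bmatrix}0&-1\\Q^2&-D'\end{bmatrix}.\label{eq:off}
\end{gather}
During the off-interval, the incremental energy $W=Q^2x^2+y^2$ has derivative
$-2D'y^2$, and $y$ vanishes identically only on the zero solution. Thus
$W_{n+1}\le\lambda_0W_n^+$ for some $\lambda_0<1$. In particular, the cycle map with
fixed on-time is an affine contraction, so the steady state exists and is unique.

Let $\theta=\eta+Q^2\eta^2=T_s/(RC)+\Toff^2/(LC)$. Then
\begin{equation}\label{eq:mu}
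\mu=1+O(\theta)\qquad(\theta\to0).
\end{equation}
To see this, let $\phi=D'v/\Vin$ on the steady-state off-interval $[0,\eta]$. It
runs from $\rho\mu$ to $\mu$, has mean $1$ by volt-second balance, and solves
$\phi''+D'\phi'+Q^2(\phi-D')=0$. By the mean value theorem, $|\phi'|\le|\mu|$
somewhere. In the supremum norm, it follows that
$\|\phi'\|\le\|\phi\|+\eta(\|\phi'\|+Q^2\|\phi\|+Q^2)$. Together with
$\|\phi-1\|\le\eta\|\phi'\|$, this gives \eqref{eq:mu}.

\begin{lemma}\label{lem:bound}
Assume $a\le1/2$ and $\mu>0$. Define $Y$ and $\bar x>0$ by
\[
Y=\mu\max\Big\{\frac{\Ton}{\Ton^{\min}}-1,\;1-\frac{\Ton}{\Ton^{\max}}\Big\},\qquad
\bar x^2=\frac14\Big(\overline s+\frac{\mu Y}{Q^2}\Big)^2+\frac{Y^2}{Q^2}.
\]
Every trajectory satisfies $W_n\le Q^2\bar x^2$, and hence $|x_n|\le\bar x$, for all
large $n$.
\end{lemma}
\begin{proof}
Write \eqref{eq:on} as the convex combination
\[
y^+=e^{-\ell}y+(1-e^{-\ell})\hat y,\qquad
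\hat y=\mu\Big(\frac{1-\rho}{1-e^{-\ell}}-1\Big).
\]
By concavity of $1-e^{-\ell}$, the fraction lies between $1$ and $\Ton/t_{\mathrm{on}}$.
Hence $|\hat y|\le Y$. Also $(1-e^{-\ell})|\hat y|\le\mu|s|$. Convexity of the square
and Lemma \ref{lem:comp} give
\[
(y^+)^2-y^2\le\mu Y|s|,\qquad (x^+)^2-x^2=-|s|(2|x|-|s|)\le0 .
\]
Suppose $W^+>W$. Then $|y^+|>|y|$, which forces $|y^+|\le Y$. The two displayed
relations also force $2|x|\le\overline s+\mu Y/Q^2$. Thus $W^+\le Q^2\bar x^2$. In all
cases $W_{n+1}\le\lambda_0\max\{W_n,Q^2\bar x^2\}$, and the claim follows.
\end{proof}

\section{Admissible Gain at Finite Switching Frequency}
Trigonometric expressions with a zero or imaginary frequency are read by
analytic continuation. Put $\omega_0^2=Q^2-D'^2/4$ and $\Delta=e^{-D'\eta}$, and define
\[
S_0=\sqrt\Delta\,\frac{\sin\omega_0\eta}{\omega_0},\qquad
\alpha_\pm=\sqrt\Delta\cos\omega_0\eta\pm\Big(\mu+\frac{D'}2\Big)S_0,\qquad
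P_0=Q^2+\mu(\mu+D').
\]
In this section we assume
\begin{equation}\label{eq:standing}
\mu>0,\qquad S_0>0,\qquad \alpha_->0 .
\end{equation}
These inequalities hold when $\theta$ is small. They imply that
$\chi=\alpha_-/\alpha_+$ lies in $(0,1)$. In the coordinates $x$ and $p=y+\mu x$, the
matrix $e^{\eta A}$ becomes
\begin{equation}\label{eq:offp}
\begin{bmatrix}\alpha_+&-S_0\\P_0S_0&\alpha_-\end{bmatrix},\qquad
\text{with determinant }\ \alpha_+\alpha_-+P_0S_0^2=\Delta .
\end{equation}

\subsection{Stability Guarantee}
\begin{theorem}\label{thm:suff}
Assume \eqref{eq:standing}, and let $\bar\ell=\Ton^{\max}/\tau_1$. Suppose that
$\kappa_0>0$ satisfies
\begin{equation}\label{eq:k0}
\kappa_0^2=\frac\chi\Delta-\frac{\chi\mu^2\bar\ell^{\,2}}{P_0(1-\Delta\chi)},\qquad
(1-\kappa_0)\bar x<\underline s .
\end{equation}
Then every sector with finite $g$ and $g/(1+g)<\kappa_0$ is stable.
\end{theorem}
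\begin{proof}
(i) \emph{Off-interval.} Let $U=P_0\chi x^2+p^2$. When \eqref{eq:offp} is
substituted, the cross terms cancel, and
\begin{equation}\label{eq:U}
U_{n+1}=\Delta\big(P_0(x_n^+)^2+\chi(p_n^+)^2\big).
\end{equation}

(ii) \emph{On-interval.} Write $e^{-\ell}-\rho=-se^{-\ell'}$ with $\ell'$ between
$\ell$ and $D\eta$. Jensen's inequality gives $\ell'\le(\ell+D\eta)/2$, so
$\ell'+|\ell-\ell'|\le\bar\ell$. From \eqref{eq:on} and $s=x^+-x$,
\begin{equation}\label{eq:pplus}
p^+=e^{-\ell}p+\mu\big[(1-e^{-\ell'})x^++(e^{-\ell'}-e^{-\ell})x\big].
\end{equation}
Since $|x^+|\le|x|$, we get $|p^+|\le|p|+\mu\bar\ell|x|$. For $\lambda>\Delta\chi$, the
Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
\Delta\chi(p^+)^2\le\lambda p^2
+\frac{\lambda\Delta\chi}{\lambda-\Delta\chi}\,\mu^2\bar\ell^{\,2}x^2 .
\end{equation}

(iii) \emph{Full cycle.} If $|x_n|\le\bar x$, Lemma \ref{lem:comp} gives
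$|k_n|\le\max\{g/(1+g),\,1-\underline s/\bar x\}<\kappa_0$. By \eqref{eq:k0},
\eqref{eq:U} and \eqref{eq:CS}, we then have $U_{n+1}\le\lambda U_n$ for a fixed
$\lambda<1$ close to $1$. This proves local stability, and Lemma \ref{lem:bound}
gives global convergence.
\end{proof}

\subsection{Matching Obstruction}
The next bound is an instance of the standard period-doubling test \cite{fang}.

\begin{proposition}\label{prop:pd}
Assume \eqref{eq:standing}. The repeating interference $w(t)=-am_1(t-\Ton)$
makes the steady state unstable if
\begin{equation}\label{eq:k1}
\kappa(a)>\kappa_1:=\frac{1+\rho\alpha_-}{\alpha_++e^{-\eta}-(1-\rho)\mu S_0}.
\end{equation}
\end{proposition}
\begin{proof}
Near the steady state, $x^+=kx$ with $k=-\kappa(a)$, and \eqref{eq:pplus}
linearizes to $p^+=\rho p+(1-\rho)\mu kx$. The Jacobian $J$ of the cycle map has
trace $k(\alpha_+-(1-\rho)\mu S_0)+\rho\alpha_-$ and determinant $ke^{-\eta}$. The
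denominator in \eqref{eq:k1} is positive, so \eqref{eq:k1} says that
$\det(I+J)<0$. Hence $J$ has a real eigenvalue below $-1$.
\end{proof}

\begin{corollary}\label{cor:gain}
Let $C\to\infty$ with $\Vin$, $L$, $R$, $\Toff$, $\Ton$ and the on-time limits fixed.
Then
\begin{equation}
g^*=\frac{RC}{T_s}+O(1).
\end{equation}
The supremum of the $a$ for which $[-a,a]$ is stable is
$1/2-T_s/(4RC)+O(C^{-2})$.
\end{corollary}
\begin{proof}
By \eqref{eq:mu}, $S_0=\eta(1+O(\theta))$, $\alpha_\pm=1+O(\theta)$, and
$\alpha_+-\alpha_-=(2+D')\eta(1+O(\theta))$. In \eqref{eq:k1}, the denominator minus
the numerator is
\[
\alpha_+-\alpha_-+(1-\rho)(\alpha_--\mu S_0)-(1-e^{-\eta})=2\eta(1+O(\theta)).
\]
Hence
\begin{equation}\label{eq:k1exp}
1-\kappa_1=\eta(1+O(\theta)).
\end{equation}
Likewise $\chi/\Delta=1-2\eta(1+O(\theta))$, and the term subtracted in
\eqref{eq:k0} is $O(\eta/Q^2)$. Both $\theta$ and $Q^{-2}$ are $O(\eta)$, so
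$1-\kappa_0=\eta+O(\eta^2)$. The inequality in \eqref{eq:k0} holds for large $C$,
because $\bar x\to0$ while $\underline s/\eta$ is constant. Therefore
$\kappa_0/(1-\kappa_0)\le g^*\le\kappa_1/(1-\kappa_1)$, and both bounds are
$1/\eta+O(1)$. For $[-a,a]$, the supremum lies between $\kappa_0/(1+\kappa_0)$ and
$\kappa_1/(1+\kappa_1)$, and both are $1/2-\eta/4+O(\eta^2)$.
\end{proof}

\section{Stability Region at High Switching Frequency}
In this section we fix $\Vin$, $L$, $C$, $R$, $D$, $\Ton^{\min}/T_s$ and
$\Ton^{\max}/T_s$, and we let $\eta\to0$. Thus $Q>0$ is fixed and arbitrary. By
\eqref{eq:mu}, $\mu=1+O(\eta)$.

\subsection{Large Signals}
Put $u_n=s_n/\eta$. These numbers lie in a fixed bounded interval, with
$1+u_n\ge D'$. Lemma \ref{lem:comp} gives $u_nx_n\le0$. On bounded sets, one cycle
of \eqref{eq:on}--\eqref{eq:off} is, up to $O(\eta^2)$, an Euler step of length
$\eta$ for
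\begin{equation}\label{eq:avg}
\dot x=u-y,\qquad \dot y=Q^2x-u-(1+\gamma u)y
\end{equation}
with $\gamma=1$. The case $\gamma=0$ is its linearization. The sign condition
$ux\le0$ alone yields a Lyapunov function for \eqref{eq:avg}. Define
\[
N(x,y)=\begin{cases}
\sqrt{(x-y)^2+Q^2x^2}, & x\ne0,\ y/x\le0,\\
\sqrt{(1+Q^{-2})W}, & x\ne0,\ 0<y/x\le Q^2,\\
|x+y|, & \text{otherwise.}
\end{cases}
\]
The formulas agree on the common boundaries, so $N$ is Lipschitz. Also
$N\ge|x+y|$; in the second region this is the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:avg}
Consider a solution of \eqref{eq:avg} with $u$ bounded and measurable, $ux\le0$,
and $1+\gamma u\ge0$. If $\gamma=0$, then $N$ is nonincreasing, and it decreases
strictly while $xy<0$. If $\gamma=1$, then $\Lambda=W/2+N$ satisfies
$\dot\Lambda\le-(1+u)y^2$ almost everywhere.
\end{lemma}
\begin{proof}
At almost every time spent in a region, $\dot N$ is the derivative of that
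region's formula. At almost every time spent at the origin, it is zero. In all
regions,
\[
\dot W/2=-(1+\gamma u)y^2+u(Q^2x-y).
\]
In the first region, $u(x-y)\le0$ and $uy\ge0$, and
\[
N\dot N=-Q^2x^2+Q^2ux+2u(x-y)+\gamma uy(x-y).
\]
Since $|x-y|\le N$, we get $\dot N\le-Q^2x^2/N+\gamma uy$. For $\gamma=1$, the term
$uy$ cancels against $-uy$ in $\dot W/2$.

In the second region, $u(Q^2x-y)\le0$. Hence $\dot W/2\le-(1+\gamma u)y^2$ and
$\dot N\le0$.

In the third region, $Q^2|x|\le|y|$ and $\dot N=Q^2|x|-(2+\gamma u)|y|\le0$. For
$\gamma=1$, the quantity $\dot\Lambda+(1+u)y^2$ equals $(1+u)(Q^2x-2y)$ if $y>0$, and
$Q^2ux+2y-Q^2x$ if $y<0$. Both are nonpositive.
\end{proof}

\begin{lemma}\label{lem:attract}
For each $r>0$ there is $\eta_0>0$ with the following property. If $\eta<\eta_0$,
every trajectory with interference in $[-1/2,\infty]$ satisfies
$\limsup_n|(x_n,y_n)|<r$.
\end{lemma}
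\begin{proof}
The bound of Lemma \ref{lem:bound} stays bounded as $\eta\to0$. If the claim
fails, there are therefore $\eta_j\to0$ and trajectories with
$\limsup_n\Lambda(x_n,y_n)=\lambda_j\to\lambda\in(0,\infty)$. In trajectory $j$, choose
a late window of $\lceil1/\eta_j\rceil$ cycles on which $\Lambda\le\lambda_j+1/j$, and at
whose end $\Lambda\ge\lambda_j-1/j$. Interpolate linearly with step $\eta_j$, and place
the end of the window at time $0$.

Along a subsequence, the interpolants converge uniformly on $[-1,0]$, and the
step functions $u$ converge weak-$*$ in $L^\infty$. Since \eqref{eq:avg} is affine in
$u$, the limit solves it with $\gamma=1$, $ux\le0$ and $1+u\ge D'$. On this solution
$\Lambda\le\lambda$, with equality at time $0$. By Lemma \ref{lem:avg}, $\Lambda$ is
constant and $y\equiv0$. Then $u=Q^2x$, and $ux\le0$ gives $x\equiv0$. This
contradicts $\lambda>0$.
\end{proof}

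\subsection{Small Signals}
Near the steady state, a single cycle can reverse the sign of $x$, and averaging
fails. There we use the coordinates
\[
\zeta=(x,q),\qquad q=x+\log(1+y/\mu).
\]
A cycle consists of two maps. The first is
$(x,y)\mapsto(x+s,\,e^{-s}(y+\mu)-\mu)$, which preserves $q$. The second is linear:
\[
e^{\eta A}\operatorname{diag}(1,\rho)
=I+\eta\begin{bmatrix}0&-1\\Q^2&-1\end{bmatrix}+O(\eta^2).
\]
Let $G$ be the second map written in the coordinates $\zeta$, and let
$K_k=\operatorname{diag}(k,1)$. Near the origin, $G$ is smooth and
\begin{equation}\label{eq:G}
\zeta_{n+1}=G(K_{k_n}\zeta_n),\qquad
G(\zeta)=\zeta+\eta\begin{bmatrix}1&-1\\Q^2+2&-2\end{bmatrix}\zeta
+O\big(\eta(\eta+|\zeta|)|\zeta|\big).
\end{equation}
The positive diagonal entry explains the threshold $RC/T_s$. At fixed $q$, the
current error grows by the factor $1+\eta$ in each cycle. A slope $b$ multiplies it
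by $b/(1+b)$, which offsets this growth only if $b\le1/\eta$.

We are thus led to a linear flow interrupted by sign reversals. Let
\[
M=\begin{bmatrix}c&-1\\P&-d\end{bmatrix},\qquad 0<c<d,\quad P>cd.
\]
Put $\sigma=(d-c)/2$, $\nu=(d+c)/2$, $\omega^2=P-\nu^2$ and $S(t)=\sin(\omega t)/\omega$.
Define
\begin{equation}\label{eq:f}
f(t)=\frac{e^{\sigma t}+\cos\omega t-\nu S(t)}{2(\cosh\sigma t+\cos\omega t)},
\qquad t\ge0,
\end{equation}
and let $t_r$ be the first positive root of
\begin{equation}\label{eq:tr}
(P-c\nu)S(t)=c\,(e^{-\sigma t}+\cos\omega t).
\end{equation}
We have $f(0)=1/2$. Since $\omega^2+\sigma^2=P-cd>0$, we also have $f(t)\to1$ as
$t\to\infty$, locally uniformly in the parameters. So $\min f$ exists and is
continuous in the parameters, including at $c=0$. From
$e^{tM}=e^{-\sigma t}\big(\cos(\omega t)I+S(t)(M+\sigma I)\big)$, we obtain for
$\kappa\ge0$
\begin{equation}\label{eq:det}
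\det(I+e^{tM}K_{-\kappa})
=2e^{-\sigma t}(\cosh\sigma t+\cos\omega t)(1+\kappa)
\Big(f(t)-\frac{\kappa}{1+\kappa}\Big).
\end{equation}

The values relevant to the converter are
\begin{equation}\label{eq:par}
c=1-1/B,\qquad d=2,\qquad P=Q^2+2,\qquad 1<B\le\infty .
\end{equation}
For these values, $\min f>0$. Indeed, with $q=x+y$, the flow of $M$ is
\eqref{eq:avg} with $\gamma=0$ and $u=-x/B$. The solution from $(x,y)=(0,1)$ enters
$xy<0$ at once, so Lemma \ref{lem:avg} gives $|q(t)|\le N<1$ for $t>0$. At
$\kappa=0$, the left side of \eqref{eq:det} is $1+q(t)$, which is therefore positive.

\begin{lemma}\label{lem:plane}
Assume $0<c<d$, $P>cd$ and $\min f>0$.
\begin{enumerate}
\item[(a)] The root $t_r$ exists, $f$ decreases strictly on $[0,t_r]$, and
$\min f<f(t_r)<1/2$. The value $f(t_r)$ is continuous in the parameters.
\item[(b)] For $0<t<t_r$, some orbit of $M$ runs from $(\kappa(f(t))x_0,-q)$ to
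$(x_0,q)$ in time $t$, with $x>0$ and $\dot x>0$ throughout.
\item[(c)] There are $q_1>0$ and a continuous $H>0$ on $[-q_1,q_1]$ such that
\[
\K=\{(x,q):\ |q|\le q_1,\ -H(-q)\le x\le H(q)\}
\]
is convex and invariant under $e^{tM}$, $t\ge0$. The inequality
$\kappa(a)H(q)\le H(-q)$ holds for all $q$ if $a\le\min f$. It holds for
$q\le c\max H$ if $a\le f(t_r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) \emph{The extremal arc.} Follow the orbit through $(1,0)$. Its slope
$\xi=q/x$ satisfies
\[
\dot\xi=(P-cd)+(\xi-c)(\xi-d)=(P-d\xi)+\xi(\xi-c).
\]
The first form is positive for $\xi\le c$, and the second for $c\le\xi\le P/d$. So
the orbit leaves the negative $q$-axis at a point $(0,-q_0)$, crosses $x>0$, and
meets the ray $\xi=P/d$ at a height $q_1>0$. In between, $\dot q>0$, so this arc is
a graph $x=X(q)$. Its derivative $X'=(c-\xi)/(P-d\xi)$ decreases strictly. Thus $X$
is concave, and its maximum is at the point $q_r\in(0,q_1)$ where $q_r=cX(q_r)$.

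For $0<q\le\min\{q_0,q_1\}$, let $t(q)$ be the travel time from height $-q$ to
height $q$. With $\kappa=X(-q)/X(q)$, the matrix $e^{t(q)M}K_{-\kappa}$ sends
$(X(q),q)$ to its negative. By \eqref{eq:det},
\begin{equation}\label{eq:fX}
f(t(q))=\frac{X(-q)}{X(q)+X(-q)}.
\end{equation}
Since $f>0$ and $X(-q_0)=0$, we must have $q_0>q_1$.

Flowing backward from $(X(q),q)$ for the time $t=t(q)$ leads to height $-q$. This
condition reads
\[
PS(t)=\frac q{X(q)}\big(e^{-\sigma t}+\cos\omega t+\nu S(t)\big).
\]
Here $S(t)\ne0$, since otherwise $e^{tM}$ would preserve slopes. The ratio $q/X(q)$
increases to $c$ on $(0,q_r]$, so $t(q_r)$ is the first positive root of
\eqref{eq:tr}. The ratio $X(-q)/X(q)$ has a negative derivative on $(0,q_r]$,
including at $q_r$. With \eqref{eq:fX} and the continuous dependence of the arc on
$M$, this proves (a). The subarcs with $q<q_r$ give (b).

(ii) \emph{The invariant set.} Let $H(q)=\min\{X(q),X(|q|)\}$. It equals $X$ on
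$[-q_r,q_1]$, and it is a minimum of two concave functions on $[-q_1,0]$. So $H$ is
concave, $\K$ is convex, and $c\max H=q_r$. The inequalities in (c) follow from
\eqref{eq:fX} for $q>0$, and from $H(q)\le H(-q)$ for $q\le0$, because $\kappa(a)<1$.

By Nagumo's theorem \cite{blanchini}, a closed convex set is invariant under a
linear flow if the vector field lies in its tangent cone at every boundary
point. It suffices to check the outward normal of each smooth boundary piece,
endpoints included. By symmetry, we need only consider the top and right edges.
On the top edge, $x\le dq_1/P$, so $\dot q\le0$. Where the right edge follows the
arc, the field is tangent.

The remaining points are $(x,-q)$ with $q>0$ and $x=X(q)\le X(-q)$. There the
outward normal is $(Px-dq,\,cx-q)$ and the field is $(cx+q,\,Px+dq)$. Their inner
product is $2(cPx^2-dq^2)$. Suppose that it is positive. Then $\xi^2<cP/d$ at both
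ends of the subarc from height $-q$ to height $q$. Since $\xi$ is monotone, the same
holds on the whole subarc, and there
\begin{equation}\label{eq:quad}
\frac{\mathrm d}{\mathrm dt}(Px^2+q^2)=2(cPx^2-dq^2)
\end{equation}
is positive. This gives $X(q)>X(-q)$, a contradiction.
\end{proof}

\subsection{Overall System}
\begin{theorem}\label{thm:main}
Fix $\Vin$, $L$, $C$, $R$, $D$, $\Ton^{\min}/T_s$ and $\Ton^{\max}/T_s$, and let
$\eta=T_s/(RC)\to0$. Then $\eta g^*\to1$. Suppose further that $b=b(\eta)$ satisfies
$\eta b\to B\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $B\le1$, then $\avar(b)\to1/2$ and $\arep(b)\to1/2$.
\item[(b)] If $B>1$, define $f$ and $t_r$ by \eqref{eq:f}, \eqref{eq:tr} and
\eqref{eq:par}. Then $0<\min f<f(t_r)<1/2$, and
\begin{equation}
\avar(b)\to\min_{t\ge0}f(t),\qquad \arep(b)\to f(t_r).
\end{equation}
\item[(c)] Let $B>1$, $0<t<t_r$ and $a>f(t)$. For all small $\eta$, some repeating
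piecewise linear interference in $[-a,b]$ produces a periodic orbit of
$2\lceil t/\eta\rceil$ cycles. The sensor reading increases strictly during each
on-interval, and the orbit reaches neither on-time limit.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) \emph{Local contraction.} Take $B'>B$, or $B'=\infty$ if $B=\infty$. Put
$k_+=1-\eta/B'$, and let $M$ have $c=1-1/B'$, $d=2$ and $P=Q^2+2$. The ratio
$\underline s/\eta$ is constant. Hence Lemma \ref{lem:comp} gives $k_n\le k_+$ when
$\eta$ and $|\zeta_n|$ are below fixed constants. Set $\hat\zeta_n=(x_n^+/k_+,\,q_n)$.
By \eqref{eq:G},
\[
\zeta_{n+1}=G(K_{k_+}\hat\zeta_n)
=e^{\eta M}\hat\zeta_n+O\big(\eta(\eta+|\hat\zeta_n|)|\hat\zeta_n|\big).
\]
Suppose that a norm satisfies $\|e^{tM}\|\le e^{-\varepsilon t}$ for some
$\varepsilon>0$ and all $t\ge0$. Then there is $r_0>0$, independent of $\eta$, such that
for small $\eta$
\begin{equation}\label{eq:contract}
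\|\zeta_{n+1}\|\le(1-\varepsilon\eta/2)\|\hat\zeta_n\|\qquad
\text{whenever }\|\zeta_n\|\le r_0 .
\end{equation}
If also $\|\hat\zeta_n\|\le\|\zeta_n\|$ and $a\le1/2$, then \eqref{eq:contract} and
Lemma \ref{lem:attract} give global asymptotic stability for small $\eta$.

(ii) \emph{The admissible gain.} Let $g\le B/\eta$ with $B<B'<1$. Then $|k_n|\le k_+$
in step (i), and $c<0$. By the identity \eqref{eq:quad}, the norm
$(Px^2+q^2)^{1/2}$ meets both requirements. Hence $\liminf\eta g^*\ge1$.
Proposition \ref{prop:pd} and \eqref{eq:k1exp} give $\limsup\eta g^*\le1$. They also
give $\arep(b)<1/2$ for small $\eta$.

(iii) \emph{Guarantee for cycle-varying interference.} Let $a<a'<\min f$ if $B>1$,
and let $a<a'<1/2$ if $B\le1$. At $c=0$ we have $\sigma=\nu=1$ and $S(t)\le\sinh t$, so
$\min f=1/2$. By continuity, we can choose $B'>1$ and $\varepsilon>0$ so that
$M+\varepsilon I$ satisfies the hypotheses of Lemma \ref{lem:plane}, with its
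$\min f$ above $a'$. Use the norm whose unit ball is the set $\K$ of
$M+\varepsilon I$. Then $\|e^{tM}\|\le e^{-\varepsilon t}$.

Put $\kappa'=\kappa(a')<1$. For small $\eta$, we have $k_n/k_+\in[-\kappa',1]$. Lemma
\ref{lem:plane}(c) gives $\|\hat\zeta_n\|\le\|\zeta_n\|$, so the sector is stable. This
proves (a) and the lower bound on $\avar$ in (b).

(iv) \emph{Guarantee for repeating interference.} Let $B>1$ and $a<a'<f(t_r)$.
Choose $B'$, $\varepsilon$, $\kappa'$ and the norm as in step (iii), but now so that
$M+\varepsilon I$ has $\min f>0$ and $f(t_r)>a'$. Let $H_{\min}$ and $H_{\max}$ be the
extreme values of $H$, and fix an integer $n_0\ge2H_{\max}/H_{\min}$. We claim the
Razumikhin-type bound
\begin{equation}\label{eq:window}
\|\hat\zeta_n\|\le r:=\max_{n-n_0\le j\le n}\|\zeta_j\|
\end{equation}
whenever $\eta$ and $r$ are below fixed constants.

We may assume $r>0$. Divide $x$, $q$ and $s$ by $r$, so that the window lies in $\K$.
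Write $o(1)$ for terms that are uniformly small with $\eta$ and $r$. In the window,
\eqref{eq:G} gives
\begin{equation}\label{eq:step}
q_j=q_n+o(1),\qquad x_{j+1}=x_j^++\eta\big(x_j^+-q_j+o(1)\big).
\end{equation}
Suppose $\hat\zeta_n\notin\K$. The argument is symmetric under a change of all
signs, so assume $x_n>0$. Then $x_n^+<0$ and $\kappa'x_n>H(-q_n)$. It follows that
$s_n<-H_{\min}$. By Lemma \ref{lem:plane}(c), it also follows that
$q_n>(c+\varepsilon)H_{\max}$.

We now go backward through the window. Assume $x_{j+1}\ge x_n$, which holds for
$j=n-1$. If $x_j\le0$, then
\[
x_{j+1}\le\kappa'H(-q_j)+o(1)<H(-q_n)<x_n,
\]
which is impossible. Thus $x_j>0$ and $x_j^+\le k_+x_j$. By \eqref{eq:step},
\[
x_{j+1}\le x_j+\eta\big(cx_j-q_j+o(1)\big)
\le x_j-\eta\big(\varepsilon H_{\max}+o(1)\big)<x_j .
\]
Hence $x_j>x_n$. The interference repeats, so Lemma \ref{lem:comp} gives
$s_j\le s_n<-H_{\min}$. Then \eqref{eq:step} gives $x_j>x_{j+1}+H_{\min}/2$. After $n_0$
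steps we have $x_{n-n_0}>H_{\max}$, a contradiction. This proves \eqref{eq:window}.

By \eqref{eq:contract} and \eqref{eq:window}, once the maximum over a window is
below a fixed constant, it is nonincreasing and decays geometrically. Near the
origin, the first $n_0$ cycles multiply the norm by a bounded factor, so the
origin is Lyapunov stable. Lemma \ref{lem:attract} gives global convergence.
Hence $\liminf\arep\ge f(t_r)$.

(v) \emph{Destabilizing cycle-varying interference.} From here on, $M$ has the
parameters \eqref{eq:par}. Fix $t>0$, and put $h=\lceil t/\eta\rceil$ and
$\beta=\min\{b,\eta^{-2}\}$. Then $\beta/(1+\beta)=1-\eta/B+o(\eta)$. Define
\[
F_\kappa=(G\circ K_{\beta/(1+\beta)})^{h-1}\circ G\circ K_{-\kappa}.
\]
By \eqref{eq:G}, its Jacobian $J_\kappa$ at the origin tends to $e^{tM}K_{-\kappa}$.

Let the ratio in \eqref{eq:sector} be $-a$ in one cycle out of every $h$, and $\beta$
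in the others. Near the origin, the map over $h$ cycles is then $F_{\kappa(a)}$. If
$a>f(t)$, \eqref{eq:det} shows that $J_{\kappa(a)}$ has an eigenvalue below $-1$ for
small $\eta$. Hence $\limsup\avar\le\min f$.

(vi) \emph{A periodic orbit.} Let $0<t<t_r$ and $a>f(t)$. The function
$\det(I+J_\kappa)$ is affine in $\kappa$. By \eqref{eq:det}, for small $\eta$ it changes
sign at a point $\kappa_\eta$, and $\kappa_\eta\to\kappa(f(t))<\kappa(a)$. At $\kappa_\eta$, one
eigenvalue is $-1$ and the other tends to $\kappa(f(t))e^{-2\sigma t}\in(0,1)$. So
$\det(I-J_\kappa^2)$ also changes sign at $\kappa_\eta$.

Start the linearized dynamics at the eigenvector for $-1$. Up to a scalar factor,
the states $\zeta_1,\dots,\zeta_h$ converge uniformly to the arc in Lemma
\ref{lem:plane}(b), and $x_{j+1}-x_j=\eta(cx_j-q_j+o(1))$ for $1\le j<h$. For small
$\eta$, therefore, $x_1,\dots,x_h$ have one sign and strictly increasing moduli. The
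values $x_{h+1},\dots,x_{2h}=x_0$ have the other sign and strictly increasing moduli.

Fix such an $\eta$, and take parameters $\kappa^-<\kappa_\eta<\kappa^+$ close to $\kappa_\eta$.
On every small enough disk about the origin, the Brouwer degrees of
$\zeta-F_{\kappa^\pm}^2(\zeta)$ have opposite signs. By homotopy invariance,
$F_\kappa^2$ has a fixed point on the boundary circle for some
$\kappa\in[\kappa^-,\kappa^+]$. (This is Krasnosel'skii's bifurcation argument.) As the
interval and the disk shrink, the directions of these points approach the
kernel of $I-J_{\kappa_\eta}^2$, which is the eigenspace for $-1$. We obtain an
arbitrarily small orbit of period $2h$, with $0<\kappa<\kappa(a)$, that has the same
signs and strict ordering as above.

(vii) \emph{A repeating waveform.} On this orbit, $s_j=-(1+\kappa)x_j$ at the
largest and the smallest $x_j$, and $s_j=-x_j/(1+\beta)$ at all the others.
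Interpolate these values and $(0,0)$ linearly, and extend by $-(1+\kappa)x$. The
resulting function $s(x)$ is strictly decreasing, and
$1/(1+\beta)\le-s(x)/x\le1+\kappa$. Let $\psi$ be its inverse, and define
\[
w(\Ton+\tau_1s)=-m_1\tau_1\big(\psi(s)+s\big).
\]
The ratio in \eqref{eq:sector} lies in $[-\kappa/(1+\kappa),\beta]\subset[-a,b]$. The
reading minus the command is $m_1\tau_1(x-\psi(s))$. It increases strictly in $s$ and
vanishes at $s(x)$. For a small enough orbit, neither on-time limit is reached,
so the converter follows the orbit. This proves (c). Letting $t\uparrow t_r$ gives
$\limsup\arep\le f(t_r)$. The strict inequalities in (b) come from $\min f>0$ and
Lemma \ref{lem:plane}(a).
\end{proof}

\begin{corollary}\label{cor:Q}
For $B=\infty$, both limiting margins in Theorem \ref{thm:main} depend only on $Q$.
They tend to $0$ as $Q\to0$, and to $1/2$ as $Q\to\infty$.
\end{corollary}
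\begin{proof}
Here $c=1$, $\sigma=1/2$, $\nu=3/2$ and $\omega^2=Q^2-1/4$. As $Q\to0$, uniformly on
bounded intervals, $f(t)\to1/(1+e^t)$, and the right side of \eqref{eq:tr} minus
the left side tends to $2e^{-t/2}>0$. Hence $t_r\to\infty$. Since $f$ decreases on
$[0,t_r]$, we get $f(t_r)\to0$.

For $Q>1/2$, the inequality $f(t)<1/2$ requires $\sinh(t/2)<\frac32S(t)$, and thus
$\omega t<3$. Therefore $1/2-\min f\le3/\big(4\omega(1+\cos3)\big)$, which tends to zero
as $Q\to\infty$.
\end{proof}

\section{Numerical Examples}
The values in this section are evaluations of the formulas above, not circuit
simulations. Take $\Vin=12$\,V, $L=6.8\,\mu$H, $C=1\,\mu$F, $R=100\,\Omega$,
$\Toff=200$\,ns and $D=0.7$, with on-time limits of $100$\,ns and $1\,\mu$s. Then
$RC/T_s=150$, $Q\approx11.5$, $\mu\approx1.002$ and $\bar x\approx0.32$. Assumption
\eqref{eq:standing} holds, and so does \eqref{eq:k0}, because
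$(1-\kappa_0)\bar x\approx0.0021$ and $\underline s\approx0.0037$. Table \ref{tab:gain}
shows that our two bounds determine $g^*$ to within one percent. Table
\ref{tab:Q} lists the high-frequency margins for $B=\infty$.

\begin{table}[ht]
\caption{Admissible Gain for the Example Converter}\label{tab:gain}
\centering
\begin{tabular}{lcc}
\toprule
 & Gain $g$ & Half-width $a$ of $[-a,a]$\\
\midrule
Guarantee \eqref{eq:old} from \cite{source} & 0.99 & 0.333\\
Guarantee from Theorem \ref{thm:suff} & 148.4 & 0.498\\
Instability from Proposition \ref{prop:pd} & 149.7 & 0.498\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{High-Frequency Margins with No Upper Sector Bound}\label{tab:Q}
\centering
\begin{tabular}{lccccc}
\toprule
$Q$ & 0.5 & 1 & 2 & 5 & 10\\
\midrule
Cycle-varying, $\min f$ & 0.128 & 0.229 & 0.335 & 0.428 & 0.464\\
Repeating, $f(t_r)$ & 0.151 & 0.281 & 0.406 & 0.481 & 0.495\\
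\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For the ideal constant off-time boost converter with a resistive load and a
constant command, the gain in the criterion of \cite{source} can be raised to
$RC/T_s$, to leading order, and no further. This holds both at large capacitance
and at high switching frequency. In the high-frequency limit, the same number is
the upper sector bound beyond which the fixed-ramp margin $1/2$ is lost. The
remaining margin depends on the ratio of $RC$ to $L/R$, and for arbitrarily steep
interference a large $L/R$ drives it to zero. Theorem \ref{thm:main} gives no rate
of convergence, so a particular design should be checked with Theorem
\ref{thm:suff} and Proposition \ref{prop:pd}.

\end{document}
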